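# Borel flows with variable transit times

Claude

*Autonomous unpublished manuscript*

### A MaxFlow-MinCut Theorem and sharp flow-cut gaps

**Abstract** Koch, Nasrabadi, and Skutella proved a MaxFlow-MinCut Theorem for flows over time with finite capacity measures, constant transit times, and storage bounds of bounded variation. They asked whether it holds when transit times depend on time, on the inflow, or on the load. We answer all three questions.

The theorem holds for arbitrary Borel measurable time-dependent transit times, σ-finite capacities, and arbitrary storage bounds. The optimal flow value is a supremum if capacities are infinite. For inflow-dependent transit times with atomless capacities and storage bounds locally bounded away from zero, the supremum of the flow values equals the minimum capacity of a fractional cut. Some ordinary cut is then within a factor $1+\ln\rho$, where $1/\rho$ is the share of its capacity that an arc can carry without any change in transit time. If capacities have atoms, or if transit times depend on the load, the factor is $\rho$, assuming unlimited storage and nondecreasing transit times. Both factors are best possible for every $\rho>1$.

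**Keywords** Flows Over Time · Measure Theory · MaxFlow-MinCut · Flow-Dependent Transit Times

## 1 Introduction

The time needed to traverse a road or a pipeline is seldom constant. It may vary with the moment of departure, with the rate at which flow enters, or with the amount of flow already under way. One speaks of *time-dependent*, *inflow-dependent*, and *load-dependent* transit times, respectively. This paper determines how well cuts bound flows in each of these models.

For constant transit times, the equality of maximum flow and minimum cut goes back to Ford and Fulkerson [7] in discrete time, and to Anderson, Nash, and Philpott [1] and Philpott [15] in continuous time. Koch, Nasrabadi, and Skutella [11] unify the two settings by means of *Borel flows*. Their theorem requires finite capacity measures, constant transit times, and right continuous storage bounds of bounded variation. Koch and Nasrabadi [10] give a corresponding strong duality theorem. The extension to the three models above is posed as an open problem in [11, Section 8].

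Some time-dependent cases are known. Tjandra [16, Theorem 3.4] proves a MaxFlow-MinCut Theorem with time-dependent transit times; see also Bläsius, Feilhauer, and Westenfelder [3]. To our knowledge, this work does not treat measure-valued capacities. Lovász [14] proves a MaxFlow-MinCut Theorem on measurable spaces, which applies to finite capacities without storage. Yu, Zhang, and Zhou [17] extend his theory to submodular flows with bounded continuous set functions. The set function describing storage is submodular, but in general neither bounded nor continuous.

Work on flow-dependent transit times has concentrated on approximating the time horizon of a quickest flow. We refer to Köhler, Langkau, and Skutella [12] and Hall, Langkau, and Skutella [9] for the inflow-dependent model, and to Köhler and Skutella [13] for the load-dependent one.

*Contribution of the paper.* Let $\Phi$ be the supremum of the flow values and $\Psi$ the infimum of the cut capacities. We first show that $\Phi=\Psi$, and that a minimum cut exists, for all Borel measurable time-dependent transit times (Theorem 1). Flow may overtake other flow, capacities may be countable sums of finite measures, and storage bounds need not even be measurable. A maximum flow exists if the capacities are finite. This contains the main theorem of [11].

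Next we admit inflow-dependent arcs with atomless capacities, and assume that storage bounds are locally bounded away from zero. The feasible flows no longer form a convex set. Nevertheless, $\Phi$ equals the minimum capacity of a *fractional* cut (Theorem 2). If each arc can carry a $1/\rho$ share of its capacity without a change in transit time, then $\Psi\le(1+\ln\rho)\Phi$. With unlimited storage and nonnegative transit times we also obtain $\Psi\le(1+o(1))\ln n\cdot\Phi$ on $n$ nodes, regardless of $\rho$. Both bounds are sharp, already on paths (Theorem 3).

Finally, for unlimited storage and nondecreasing transit times, the worst ratio $\Psi/\Phi$ is exactly $\rho$, both for inflow-dependent arcs with atoms and for load-dependent arcs (Theorem 4). In particular, discrete and continuous time behave differently under congestion.

Alternating quickly between inflow rates in order to imitate a mixture of them is an idea found in [9], where it costs a small extension of the time horizon. We combine it with a purification theorem [5] and an iteration that leaves all times unchanged. Uncrossing, rounding by level sets, and discarding short arcs before rounding are standard techniques from static flow theory.

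*Outline.* Sections 2 and 3 define flows and cuts. Section 4 treats time-dependent transit times. Sections 5 and 6 treat inflow-dependent transit times with atomless capacities, and Section 7 deals with atoms and loads. Section 8 lists open questions. Appendix A states the tools we cite, and Appendix B proves three technical lemmas.

## 2 Borel flows

Let $G=(V,E)$ be a finite directed graph with source $s$ and sink $t$. We assume that no arc enters $s$ or leaves $t$, since such arcs contribute to no cut. Each *inner* node $v\in V^\circ:=V\setminus\{s,t\}$ has a storage bound, which is an arbitrary function $U_v:\mathbb R\to[0,\infty]$. The network is *buffered* if every $U_v$ has a positive infimum on every bounded interval. It has *unlimited storage* if all $U_v\equiv\infty$.

We describe the flow on an arc $e$ by a finite Borel measure $x_e$ on $\mathbb R^2$. Here $x_e(B\times B')$ is the amount that enters $e$ during $B$ and leaves it during $B'$. The two marginals are denoted by $x_e^{\rm in}$ and $x_e^{\rm out}$, and the total mass by $|x_e|$. Each arc has a set $\mathcal X_e$ of *admissible* measures, of one of the following three types.

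**Linear arcs.** We are given a measure $m_e$ on $\mathbb R^2$ that is *s-finite*, that is, a countable sum of finite measures. Every σ-finite measure is s-finite. The set $\mathcal X_e$ consists of all finite measures $x_e\le m_e$.

An arc with an s-finite capacity $u_e$ on $\mathbb R$ and a Borel measurable time-dependent transit time $\tau_e:\mathbb R\to\mathbb R$ is linear. One takes for $m_e$ the image of $u_e$ under $\theta\mapsto(\theta,\theta+\tau_e(\theta))$.

**Inflow-dependent arcs.** We are given a σ-finite capacity $u_e$ on $\mathbb R$ and a Borel function $\tau_e:\mathbb R\times[0,1]\to\mathbb R$. A *utilization* is a Borel function $z:\mathbb R\to[0,1]$ with $\int z\,du_e<\infty$. The admissible measures are the images of $z\,u_e$ under
$$\theta\mapsto\big(\theta,\ \theta+\tau_e(\theta,z(\theta))\big),$$
where $z$ ranges over all utilizations. The arc is *atomless* if $u_e$ is. For multiples of the Lebesgue measure $\lambda$, this is the model of [9, 12] with an additional dependence on time.

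**Load-dependent arcs.** We are given a finite capacity $u_e$ on $\mathbb R$ and a nondecreasing function $\tau_e:[0,\infty)\to(0,\infty)$. The *load* of $x_e$ is $\ell(\theta):=x_e(\{(a,b)\mid a\le\theta<b\})$. Two rules are in use:
$$\text{(L1)}\quad b=a+\tau_e(\ell(a)),\qquad\qquad \text{(L2)}\quad \int_a^b\frac{d\theta}{\tau_e(\ell(\theta))}=1 .$$
Under (L1) the transit time is fixed upon entry [8]. Under (L2) the speed follows the current load [13]. A measure $x_e$ is admissible if $x_e^{\rm in}\le u_e$ and the chosen rule holds for $x_e$-almost all $(a,b)$. Our results hold for either rule.

Given $x=(x_e)_{e\in E}$ with $x_e\in\mathcal X_e$, let
$$y_v:=\sum_{e\in\delta^-(v)}x_e^{\rm out}-\sum_{e\in\delta^+(v)}x_e^{\rm in},\qquad Y_v(\theta):=y_v((-\infty,\theta]),$$
where $\delta^-(v)$ and $\delta^+(v)$ contain the arcs entering and leaving $v$. We call $x$ a *Borel flow* if
$$0\le Y_v(\theta)\le U_v(\theta)\quad\text{and}\quad y_v(\mathbb R)=0\qquad\forall v\in V^\circ,\ \theta\in\mathbb R. \tag{1}$$
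Its value is $\operatorname{val}(x):=\sum_{e\in\delta^+(s)}|x_e|$, and $\Phi\in[0,\infty]$ is the supremum of these values.

For $\rho\ge1$, a network has *congestion ratio at most $\rho$* if

- every inflow-dependent arc satisfies $\tau_e(\theta,z)=\tau_e(\theta,0)$ for all $\theta$ and all $z\le1/\rho$, and
- every load-dependent arc satisfies $\tau_e\big(u_e((\theta-\tau_e(0),\theta])/\rho\big)=\tau_e(0)$ for all $\theta$.

In both cases, any finite inflow below $u_e/\rho$ can travel with the transit time of the empty arc.

## 3 Borel cuts

A *fractional cut* is a family $\pi=(\pi_v)_{v\in V}$ of Borel functions $\mathbb R\to[0,1]$ with $\pi_s\equiv1$ and $\pi_t\equiv0$. A *Borel cut* is a family $S=(S_v)_{v\in V}$ of Borel sets with $S_s=\mathbb R$ and $S_t=\emptyset$. We identify sets with their indicator functions, so Borel cuts are fractional cuts.

For $v\in V^\circ$, a function $p:\mathbb R\to[0,1]$, and a finite set $F=\{\theta_0<\dots<\theta_k\}$, define
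$$K_v^F(p):=\sum_{j=1}^k\Big(\inf_{[\theta_{j-1},\theta_j)}U_v\Big)\big(p(\theta_{j-1})-p(\theta_j)\big)^+,\qquad K_v(p):=\sup_F K_v^F(p),$$
with $\infty\cdot0=0$. Put $K(\pi):=\sum_{v\in V^\circ}K_v(\pi_v)$. For an arc $e=(v,w)$ and a family $\mu=(\mu_e)_{e\in E}$ of measures on $\mathbb R^2$, put
$$A_e(\pi,\mu_e):=\int\big(\pi_v(a)-\pi_w(b)\big)^+d\mu_e(a,b),\qquad A(\pi,\mu):=\sum_{e\in E}A_e(\pi,\mu_e).$$
The *capacity* of $\pi$ is
$$\operatorname{cap}(\pi):=\sum_{e\in E}\ \sup_{x_e\in\mathcal X_e}A_e(\pi,x_e)+K(\pi),$$
and $\Psi$ is the infimum of $\operatorname{cap}(S)$ over all Borel cuts $S$.

Thus a Borel cut charges each arc the largest amount that it can carry from the source side to the sink side. A linear arc is charged $m_e(S_v\times S_w^c)$. For a constant transit time this equals $u_e(S_v\cap(S_w-\tau_e)^c)$, as in [11].

The next three lemmas concern the storage term and are proved in Appendix B. The second one shows that this term also agrees with the one in [11].

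**Lemma 1** *Let $v\in V^\circ$ and $p:\mathbb R\to[0,1]$.*

(i) *$K_v$ is convex and lower semicontinuous in the topology of pointwise convergence. On sets, it is submodular.*

(ii) *$K_v(p)=\int_0^1K_v(\{p>c\})\,dc$.*

(iii) *If $U_v\ge\eta>0$ on an interval, then $p$ has variation at most $1+2K_v(p)/\eta$ there.*

(iv) *If $U_v\equiv\infty$, then $K_v(p)=0$ for nondecreasing $p$, and $K_v(p)=\infty$ otherwise.*

**Lemma 2** *Let $U_v$ be right continuous and of bounded variation, with limit $0$ at $\pm\infty$. For $B\subseteq\mathbb R$, let $\Gamma:=\{\theta\in B\mid U_v(\theta)>0\text{ or }U_v(\theta-)>0\}$. If $K_v(B)<\infty$, then $\Gamma$ is a countable union of intervals. Whenever $\Gamma$ is such a union, $K_v(B)$ is the sum of the charges of its maximal intervals. Here an interval with right end $\beta$ is charged $U_v(\beta)$ if it contains $\beta$, and $U_v(\beta-)$ otherwise.*

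**Lemma 3** *If a finite signed measure $y_v$ satisfies (1), then $\int p\,dy_v\le K_v(p)$ for every Borel function $p:\mathbb R\to[0,1]$.*

Weak duality follows for all three types of arcs.

**Lemma 4** *Every Borel flow $x$ and every fractional cut $\pi$ satisfy $\operatorname{val}(x)\le\operatorname{cap}(\pi)$. In particular, $\Phi\le\Psi$.*

*Proof* Collecting the terms that belong to each node gives
$$\operatorname{val}(x)=\sum_{e=(v,w)\in E}\int\big(\pi_v(a)-\pi_w(b)\big)\,dx_e+\sum_{v\in V^\circ}\int\pi_v\,dy_v .$$
By Lemma 3, this is at most $A(\pi,x)+K(\pi)$. □

## 4 MaxFlow-MinCut Theorem for time-dependent transit times

In this section all arcs are linear. If the storage bounds are imposed at only finitely many points in time, the problem becomes a finite static flow problem. Compactness then restores the remaining constraints.

**Lemma 5** *If all $m_e$ are finite, then there is a Borel flow of value $\Psi$.*

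*Proof* Identify each $x_e\le m_e$ with its density in $L^\infty(m_e)$. By Alaoglu's Theorem, $X:=\prod_e\mathcal X_e$ is weak\* compact. The map $x\mapsto x_e(B)$ is continuous for every Borel set $B\subseteq\mathbb R^2$.

For $F=\{\theta_1<\dots<\theta_k\}$, let $X_F$ consist of those $x\in X$ that have $\operatorname{val}(x)\ge\Psi$ and satisfy (1) with $\theta$ restricted to $F$. These sets are closed, and $X_{F\cup F'}=X_F\cap X_{F'}$. Hence it suffices to show that each $X_F$ is nonempty.

Let $I_0:=(-\infty,\theta_1]$, $I_j:=(\theta_j,\theta_{j+1}]$ for $0<j<k$, and $I_k:=(\theta_k,\infty)$. Build a static network on $V\times\{0,\dots,k\}$ with sources $(s,j)$ and sinks $(t,j)$. For each $e=(v,w)$ and all $i,j$, join $(v,i)$ to $(w,j)$ with capacity $m_e(I_i\times I_j)$. For $v\in V^\circ$, join $(v,j-1)$ to $(v,j)$ by a storage arc of capacity $U_v(\theta_j)$. Take a static flow and a static cut of equal value [7].

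Let $S_v$ be the union of the $I_j$ for which $(v,j)$ lies on the source side. If $a<b$, $a\in S_v$, and $b\notin S_v$, then $[a,b)$ contains a point $\theta_j$ whose storage arc is cut. So $K_v(S_v)$ is at most the total capacity of the cut storage arcs at $v$. Therefore the static value is at least $\operatorname{cap}(S)\ge\Psi$.

Define $x_e$ on $I_i\times I_j$ as the multiple of $m_e$ whose mass is the static flow on the corresponding arc. By static flow conservation, $Y_v(\theta_j)$ is the flow on the $j$-th storage arc at $v$, and $y_v(\mathbb R)=0$. Thus $x\in X_F$. □

**Theorem 1 (MaxFlow-MinCut Theorem)** *Suppose that all arcs are linear, as is the case for s-finite capacities and Borel measurable time-dependent transit times. Then, for arbitrary storage bounds, there is a Borel cut $S$ with $\operatorname{cap}(S)=\Phi$. If the arc capacities are finite, there is also a Borel flow $x$ with $\operatorname{val}(x)=\operatorname{cap}(S)$.*

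*Proof* By Lemma 4 we may assume $\Phi<\infty$. Choose finite measures $m_e^1\le m_e^2\le\dots$ increasing to $m_e$, and let $\operatorname{cap}_n:=A(\cdot,m^n)+K$. By Lemma 1 and dominated convergence, $\operatorname{cap}_n$ is submodular on Borel cuts and lower semicontinuous along pointwise convergent sequences. Its infimum $\Psi_n$ over Borel cuts is at most $\Phi$, by Lemma 5.

Choose Borel cuts $S^n$ with $\operatorname{cap}_n(S^n)\le\Psi_n+2^{-n}$. Let $R^{n,k}:=S^n\cap\dots\cap S^k$, where set operations are taken node by node. For $n<k$, submodularity gives
$$\operatorname{cap}_n(R^{n,k})+\operatorname{cap}_n(S^n\cup R^{n+1,k})\le\operatorname{cap}_n(S^n)+\operatorname{cap}_n(R^{n+1,k}).$$
The second term on the left is at least $\Psi_n$. Hence
$$\operatorname{cap}_n(R^{n,k})\le2^{-n}+\operatorname{cap}_{n+1}(R^{n+1,k}).$$
Since $\operatorname{cap}_k(R^{k,k})\le\Phi+2^{-k}$, we obtain $\operatorname{cap}_j(R^{n,k})\le\Phi+2^{1-n}$ for all $j\le n\le k$.

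Let first $k\to\infty$ and then $n\to\infty$. The Borel cut $S:=\bigcup_n\bigcap_{k\ge n}S^k$ then satisfies $\operatorname{cap}_j(S)\le\Phi$ for every $j$. Thus $\operatorname{cap}(S)\le\Phi$, and Lemma 4 gives equality. The last assertion follows from Lemma 5. □

The theorem does not extend to all capacity measures.

*Example 1* Let $D\subseteq\mathbb R$ be universally measurable but not Borel. Consider a path $s,v,t$ with zero transit times and $U_v\equiv0$. The two arcs have capacities $u_1(B):=\#(B\cap D)$ and $u_2(B):=\#(B\setminus D)$. A flow has the same finite inflow measure on both arcs. This measure vanishes on all Borel subsets of $D$ and of $D^c$, so it is zero. On the other hand, every Borel set $S_v$ differs from $D$ in infinitely many points. Hence $\Phi=0$ and $\Psi=\infty$.

## 5 Inflow-dependent transit times

Throughout this section the network is buffered, and each arc is either linear or atomless inflow-dependent.

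Let $\mu=(\mu_e)$ be a family of finite measures on $\mathbb R^2$. We write $N(\mu)$ for the network in which every arc $e$ is replaced by a linear arc of capacity $\mu_e$, and $\Phi(\mu)$ for its maximum flow value. For a finite partition $\mathcal P$ of $\mathbb R$ into intervals, possibly single points, we say that $\mu'$ *agrees with $\mu$ on $\mathcal P$* if $\mu'_e(I\times J)=\mu_e(I\times J)$ for all $e\in E$ and $I,J\in\mathcal P$.

**Lemma 6** *Given $\mu$, $M\ge0$, and $\epsilon>0$, there are a finite partition $\mathcal P$ and points $\theta_I\in I$ such that*
$$\Big|A(\pi,\mu')-\sum_{e=(v,w)}\ \sum_{I,J\in\mathcal P}\mu_e(I\times J)\big(\pi_v(\theta_I)-\pi_w(\theta_J)\big)^+\Big|\le\epsilon$$
*for all fractional cuts $\pi$ with $K(\pi)\le M$ and all $\mu'$ that agree with $\mu$ on $\mathcal P$.*

*Proof* Let $\nu:=\sum_e(\mu_e^{\rm in}+\mu_e^{\rm out})$. For any choice of the points, the left hand side is at most $\sum_{v\in V}\sum_{I\in\mathcal P}\nu(I)\operatorname{osc}_I\pi_v$, where osc denotes oscillation.

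Choose a compact interval whose complement has $\nu$-measure at most $\epsilon/(2|V|)$. By Lemma 1(iii), the variation of every $\pi_v$ on this interval is at most some $W\ge1$ that does not depend on $\pi$. Split the interval into finitely many single points and open intervals, each of the latter having $\nu$-measure at most $\epsilon/(2|V|W)$. Together with the two remaining half-lines, these form $\mathcal P$. The half-lines contribute at most $\epsilon/2$, the open intervals at most $\epsilon/2$, and the single points nothing. □

**Corollary 1** *Given $\mu$ and $\epsilon>0$, there is a finite partition $\mathcal P$ such that $\Phi(\mu')\ge\Phi(\mu)-\epsilon$ whenever $\mu'$ agrees with $\mu$ on $\mathcal P$.*

*Proof* Apply Lemma 6 with $M:=\sum_e|\mu_e|$ and $\epsilon/2$. By Theorem 1, some Borel cut $S$ satisfies $A(S,\mu')+K(S)=\Phi(\mu')\le M$. Then $\Phi(\mu)\le A(S,\mu)+K(S)\le\Phi(\mu')+\epsilon$. □

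**Lemma 7** *Let $e$ be an atomless inflow-dependent arc, let $x^1,\dots,x^k\in\mathcal X_e$, and let $\omega_1,\dots,\omega_k:\mathbb R\to[0,1]$ be Borel functions with sum $1$. For every finite partition $\mathcal P$ there is a Borel partition $B_1,\dots,B_k$ of $\mathbb R$ such that $\sum_jx^j|_{B_j\times\mathbb R}$ is admissible and agrees on $\mathcal P$ with the measure $\sum_j\omega_j(a)\,dx^j(a,b)$.*

*Proof* Apply Theorem 5 of Appendix A to the atomless measures $B\mapsto x^j((B\cap I)\times J)$ for $j\le k$ and $I,J\in\mathcal P$. This gives the agreement. The new measure belongs to the utilization that coincides on each $B_j$ with the utilization of $x^j$. □

Let $\mathcal C$ be the product of the convex hulls of the sets $\mathcal X_e$. The last two results let us replace $\mu\in\mathcal C$ by a family $\mu^0$ of admissible measures. However, a flow in $N(\mu^0)$ may use only part of $\mu^0_e$, and lowering the inflow changes the transit time. We therefore repeat the replacement infinitely often. The unused part vanishes in the limit.

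**Lemma 8** *For every $\mu\in\mathcal C$ we have $\Phi(\mu)\le\Phi$.*

*Proof* Fix $\epsilon>0$. The sets $\mathcal X_e$ of linear arcs are convex. So Corollary 1 and Lemma 7, with constant weights, yield $\mu^0\in\prod_e\mathcal X_e$ with $\Phi(\mu^0)\ge\Phi(\mu)-\epsilon$.

Suppose that $\mu^n\in\prod_e\mathcal X_e$ has been constructed. Let $x^n\le\mu^n$ be a maximum flow in $N(\mu^n)$. Let $\mathcal P$ be the partition that Corollary 1 provides for the family $x^n$ and the error $2^{-n-1}\epsilon$.

On a linear arc, put $\mu^{n+1}_e:=x^n_e$. On an inflow-dependent arc, $\mu_e^n$ is concentrated on the graph of a Borel function. Hence $dx_e^n=\omega(a)\,d\mu_e^n$ for some Borel function $\omega:\mathbb R\to[0,1]$. Apply Lemma 7 to the measures $\mu^n_e$ and $0$ with weights $\omega$ and $1-\omega$. It gives an admissible measure $\mu_e^{n+1}=\mu_e^n|_{B\times\mathbb R}$ that agrees with $x^n_e$ on $\mathcal P$. Altogether,
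$$\mu_e^{n+1}\le\mu_e^n,\qquad|\mu_e^{n+1}|=|x_e^n|,\qquad\Phi(\mu^{n+1})\ge\Phi(\mu^n)-2^{-n-1}\epsilon ,$$
where the last inequality uses $\Phi(x^n)\ge\operatorname{val}(x^n)=\Phi(\mu^n)$.

The decreasing sequence $\mu_e^n$ converges in total variation to a measure $x_e$. This limit is admissible. For linear arcs this is clear. For the other arcs, $x_e$ is the restriction of $\mu_e^0$ to a Borel set of entry times. Since $x_e^n\le\mu_e^n$, we also have
$$\|\mu_e^n-x_e^n\|=|\mu_e^n|-|\mu_e^{n+1}|\longrightarrow0 .$$
So $x^n\to x$ in total variation, and $x$ inherits (1) from the flows $x^n$. Thus $x$ is a Borel flow in the original network, of value at least $\Phi(\mu)-2\epsilon$. □

**Theorem 2** *Consider a buffered network in which each arc is linear or atomless inflow-dependent. Then there is a fractional cut $\pi$ with $\operatorname{cap}(\pi)=\Phi$.*

*Proof* By Lemma 4 we may assume $\Phi<\infty$. Let $\Pi$ be the set of all $\pi\in[0,1]^{V\times\mathbb R}$ with $\pi_s\equiv1$, $\pi_t\equiv0$, and $K(\pi)\le\Phi$. By Lemma 1(i) and Tychonoff's Theorem, $\Pi$ is convex and compact. By Lemma 1(iii), its members have locally bounded variation. They are therefore Borel measurable, and hence fractional cuts.

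Consider $f(\pi,\mu):=A(\pi,\mu)+K(\pi)$ on $\Pi\times\mathcal C$. This function is finite, affine in $\mu$, and convex in $\pi$. By Lemma 6, $A(\cdot,\mu)$ is a uniform limit on $\Pi$ of continuous functions. So $f$ is lower semicontinuous in $\pi$.

For each $\mu\in\mathcal C$, Theorem 1 and Lemma 8 give a Borel cut $S$ with $A(S,\mu)+K(S)=\Phi(\mu)\le\Phi$. In particular, $S\in\Pi$. The minimax theorem (Theorem 6) now yields
$$\min_{\pi\in\Pi}\operatorname{cap}(\pi)=\min_{\pi\in\Pi}\sup_{\mu\in\mathcal C}f(\pi,\mu)=\sup_{\mu\in\mathcal C}\min_{\pi\in\Pi}f(\pi,\mu)\le\Phi .$$
Lemma 4 gives the reverse inequality. □

The buffers may be arbitrarily small, but they cannot be omitted.

*Example 2* Let $\rho>1$ and consider a path $s,v,w,t$ without storage. The outer arcs have transit time $0$ and capacities $\rho^{-1}\lambda|_{[0,1]}$ and $\lambda|_{[2,3]}$, respectively. The middle arc has capacity $\lambda|_{[0,1]}$. Its transit time is $0$ for $z\le1/\rho$ and $2$ otherwise.

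In any flow its utilization is at most $1/\rho$ almost everywhere, so all flow would reach $w$ too early. Hence $\Phi=0$. Using $z\equiv1$, however, every fractional cut satisfies
$$\operatorname{cap}(\pi)\ge\int_0^1\Big(\frac{1-\pi_v(\theta)}\rho+\big(\pi_v(\theta)-\pi_w(\theta+2)\big)^++\pi_w(\theta+2)\Big)d\theta\ge\frac1\rho .$$

## 6 From fractional cuts to Borel cuts

In the next two lemmas, all arcs are linear or inflow-dependent, and $\pi$ is a fractional cut of finite capacity. For an inflow-dependent arc $e=(v,w)$, let
$$d_e(\theta,z):=\big(\pi_v(\theta)-\pi_w(\theta+\tau_e(\theta,z))\big)^+ .$$
By Theorem 7 there is a Borel function $h_e$ with
$$z\,d_e(\theta,z)\le h_e(\theta)\quad\forall\,\theta,z\qquad\text{and}\qquad\int h_e\,du_e=\sup_{x_e\in\mathcal X_e}A_e(\pi,x_e). \tag{2}$$

**Lemma 9** *If the congestion ratio is at most $\rho$, then some Borel cut has capacity at most $(1+\ln\rho)\operatorname{cap}(\pi)$.*

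*Proof* For $c\in[0,1)$, consider the Borel cut $S(c)$ with $S_v(c):=\{\pi_v>c\}$. The contribution of a linear arc to $\operatorname{cap}(S(c))$ integrates over $c$ to its contribution to $\operatorname{cap}(\pi)$, by Tonelli's Theorem. The same holds for the nodes, by Lemma 1(ii).

Let $e=(v,w)$ be inflow-dependent. Suppose that flow entering at time $\theta$ with utilization $z$ crosses $S(c)$. Then $q:=\pi_v(\theta)-c$ satisfies $0<q\le d_e(\theta,z)$. Since $d_e(\theta,\cdot)$ is constant on $[0,1/\rho]$, (2) gives
$$\max\{z,1/\rho\}\,q\le h_e(\theta).$$
Hence $z\le g(h_e(\theta),q)$, where $g(h,q):=\min\{1,h/q\}$ for $0<q\le\rho h$ and $g(h,q):=0$ otherwise. So $e$ contributes at most
$$\int g\big(h_e(\theta),\pi_v(\theta)-c\big)\,du_e(\theta)$$
to $\operatorname{cap}(S(c))$. Since $\int_0^\infty g(h,q)\,dq=(1+\ln\rho)h$, the integral of this bound over $c$ is at most $(1+\ln\rho)\int h_e\,du_e$.

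Thus $\operatorname{cap}(S(c))$ is bounded by a measurable function of $c$ whose mean is at most $(1+\ln\rho)\operatorname{cap}(\pi)$. □

**Lemma 10** *Suppose that storage is unlimited, all transit times are nonnegative, and $n:=|V|\ge3$. Then some Borel cut has capacity at most $\gamma_n\operatorname{cap}(\pi)$, where*
$$\gamma_n:=\frac{\ln n+\ln\ln n}{1-1/\ln n}=(1+o(1))\ln n .$$

For a linear arc, nonnegativity means that $m_e$ is concentrated on $\{a\le b\}$.

*Proof* By Lemma 1(iv), all $\pi_v$ are nondecreasing. Let $\epsilon:=1/\ln n$. For $e=(v,w)$ and $a\le b$, define
$$L_e(a,b):=\frac{\big(\pi_v(a)-\pi_w(b)-\epsilon/n\big)^+}{1-\epsilon}.$$
A *route* to $(w,\theta)$ is an $s$-$w$ walk $e_1,\dots,e_k$ together with times $a_1\le b_1\le a_2\le\dots\le b_k\le\theta$. Its length is $\sum_iL_{e_i}(a_i,b_i)$. Let $D_w(\theta)\in[0,\infty]$ be the infimum of these lengths, with $D_s\equiv0$. Put $\pi'_w:=(1-D_w)^+$. Then $\pi'_w$ is nondecreasing, and
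$$\pi'_v(a)-\pi'_w(b)\le L_e(a,b)\qquad\forall\,e=(v,w),\ a\le b. \tag{3}$$

Deleting a closed subwalk from a route leaves a route that is no longer. So $D_t$ is determined by routes with at most $n$ arcs. Along such a route the differences $\pi_v(a_i)-\pi_w(b_i)$ sum to at least $1$, because the $\pi_v$ are nondecreasing. Its length is therefore at least $1$. Hence $\pi'$ is a fractional cut.

We now argue as in Lemma 9 with the level sets of $\pi'$. Their storage terms vanish. By (3), linear arcs lose a factor of at most $1/(1-\epsilon)\le\gamma_n$. If flow entering an inflow-dependent arc at $\theta$ with utilization $z$ crosses level $c$, then (3) gives $d_e(\theta,z)\ge(1-\epsilon)q+\epsilon/n$, where $q:=\pi'_v(\theta)-c\in(0,1]$. So we may use $g(h,q):=h/((1-\epsilon)q+\epsilon/n)$ for $q\in(0,1]$, and $g:=0$ otherwise. The claim follows from
$$\int_0^1g(h,q)\,dq\le\frac{h\ln(n/\epsilon)}{1-\epsilon}=\gamma_nh. \qquad\square$$

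Our lower bounds use the following networks. A *chain* with parameters $k,T,\rho$ is a path $s,v_0,\dots,v_k,t$ with unlimited storage. Its first and last arcs are linear with transit time $0$. Their capacities are single atoms of mass $\rho T$, at times $0$ and $T$ respectively. The $k$ middle arcs are identical and have capacity $\rho\lambda|_{[0,T]}$.

**Lemma 11** *Let $C:\mathbb R\to[0,\infty)$ be convex and zero on $(-\infty,0]$. Suppose that, for all $0\le\alpha<\beta\le T$, the middle arcs of a chain have an admissible measure of mass at least $C(\beta-\alpha)$ concentrated on $[\alpha,\beta]^2$. Then $\Psi\ge\min\{\rho T,\ kC(T/k)\}$.*

*Proof* Let $\operatorname{cap}(S)<\rho T$. Then $0\in S_{v_0}$ and $T\notin S_{v_k}$, and each $S_{v_i}$ is closed upwards by Lemma 1(iv). Let $\alpha_i:=\inf(S_{v_i}\cap[0,T])$, with $\alpha_i:=T$ if this set is empty. Then $\alpha_0=0$ and $\alpha_k=T$.

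The open interval $(\alpha_{i-1},\alpha_i)$, if nonempty, lies in $S_{v_{i-1}}\setminus S_{v_i}$. Since $C$ is continuous, the $i$-th middle arc contributes at least $C(\alpha_i-\alpha_{i-1})$. Jensen's inequality completes the proof. □

*Example 3* Take a chain with $T=2k$ and inflow-dependent middle arcs. At inflow rate $r=\rho z\in[0,\rho]$, let the transit time be
$$\tau(r):=2-\frac1{\max\{r,1\}}.$$
The congestion ratio is at most $\rho$. Given $\alpha<\beta$, use at each time $\theta\in[\alpha,\beta-1]$ the largest rate $r$ with $\theta+\tau(r)\le\beta$. By Fubini's Theorem, this meets the hypothesis of Lemma 11 with $C(\Delta):=\int_0^\rho(\Delta-\tau(r))^+dr$. Since $C(2)=1+\ln\rho\le\rho$, we get $\Psi\ge k(1+\ln\rho)$.

To bound $\Phi$ we use a ramp travelling along the path, in the spirit of the moving observers of traffic theory [4]. For $H>0$, let
$$\sigma:=2+H/k,\qquad\varphi(\theta):=\min\{1,(1+\theta/H)^+\},\qquad\pi_{v_i}(\theta):=\varphi(\theta-\sigma i).$$
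Then $\pi_{v_0}(0)=1$, $\pi_{v_k}(T)=0$, and $K(\pi)=0$. So only the middle arcs contribute to $\operatorname{cap}(\pi)$.

On the $i$-th of them, put $\vartheta:=\theta-\sigma(i-1)$. At rate $r$, the value of $\pi$ drops by $\varphi(\vartheta)-\varphi(\vartheta-\sigma+\tau(r))$. This is at most $(\sigma-\tau(r))/H$, and it vanishes unless $-H<\vartheta<1+H/k$. Moreover, $r(\sigma-\tau(r))\le1+\rho H/k$. Lemma 4 gives $\Phi\le k(1+\rho H/k)(1+1/H+1/k)$, and therefore
$$\frac\Psi\Phi\ge\frac{1+\ln\rho}{(1+\rho H/k)(1+1/H+1/k)} .$$
For fixed $\rho$ and $H=\sqrt k$, the right hand side tends to $1+\ln\rho$ as $k\to\infty$. For $H=\ln k$ and $\rho=k/(\ln k)^2$, it is $(1-o(1))\ln|V|$.

Theorem 2, Lemmas 9 and 10, and Example 3 together give the following result.

**Theorem 3** *Consider a buffered network in which each arc is linear or atomless inflow-dependent.*

(i) *If the congestion ratio is at most $\rho$, then some Borel cut $S$ satisfies $\Phi\le\operatorname{cap}(S)\le(1+\ln\rho)\Phi$.*

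(ii) *If storage is unlimited, transit times are nonnegative, and $n=|V|\ge3$, then some Borel cut $S$ satisfies $\Phi\le\operatorname{cap}(S)\le\gamma_n\Phi$, where $\gamma_n=(1+o(1))\ln n$.*

*The factor in (i) is best possible for every $\rho$, and the factor in (ii) is asymptotically best possible. This remains so for paths with unlimited storage whose transit times are nondecreasing in the inflow and independent of time.*

## 7 Atoms and load-dependent transit times

Call a network *monotone* if it has unlimited storage and $\tau_e(\theta,\cdot)$ is nondecreasing for every inflow-dependent arc $e$ and every $\theta$. Arcs of all three types are allowed. We begin with the bound obtained by avoiding congestion altogether, and then show that it cannot be improved.

**Lemma 12** *A monotone network of congestion ratio at most $\rho$ has a Borel cut $S$ with $\operatorname{cap}(S)\le\rho\Phi$.*

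*Proof* Assume $\Phi<\infty$. Replace each nonlinear arc $e$ by a linear arc with capacity $u_e/\rho$ and the transit time $\tau_e^0(\theta)$ of the empty arc. Every flow in the new network is a flow in the old one. By Theorem 1, the new network has a Borel cut $S$ of capacity at most $\Phi$. All its sets are closed upwards.

Let $e=(v,w)$ be nonlinear and $x_e\in\mathcal X_e$. Then $b\ge a+\tau_e^0(a)$ holds $x_e$-almost everywhere. Hence
$$x_e(S_v\times S_w^c)\le u_e\big(\{a\in S_v\mid a+\tau_e^0(a)\notin S_w\}\big).$$
The right hand side is $\rho$ times the contribution of $e$ in the new network. □

**Lemma 13** *For every $\rho>1$ there is a monotone network of congestion ratio at most $\rho$ with $\Psi\ge1$ and $\Phi\le1/\rho$. All its arcs are linear or inflow-dependent, and each capacity is a single finite atom at a nonnegative integer time.*

*Proof* Call $g$ *realizable* if a network of this kind has $\Psi\ge1$ and $\Phi\le1/g$. A single linear arc realizes $g=1$. Let $\eta:=1/(2\rho)$. We show that if $g<\rho$ is realized by a network $N$, then
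$$g':=\min\Big\{\rho,\ \frac{g+1}{1+\eta}\Big\}$$
is realizable. Since $g'\ge\min\{\rho,g+1/3\}$, this proves the lemma.

Choose $0=z_0<z_1<\dots<z_k=1$ with $z_1=1/\rho$ and $z_j-z_{j-1}\le\eta$ for $j\ge2$. Join a new source $s$ to a node $w$ by an inflow-dependent arc whose capacity is a unit atom at time $0$. Its transit time is $j$ for $z\in(z_{j-1},z_j]$, and $1$ for $z=0$.

For $j=1,\dots,k$, take a copy $N_j$ of $N$, delayed by $k$ time units and with capacities multiplied by $z_j-z_{j-1}$. Identify all sinks, and make the source $s_j$ of $N_j$ an inner node. Join $w$ to $s_j$ by a linear arc with transit time $0$ and a unit atom at time $j$. All storage is unlimited.

Consider a flow of value $z>1/\rho$, say $z\in(z_{j-1},z_j]$ with $j\ge2$. It reaches $w$ at time $j$, so it can only use $N_j,\dots,N_k$. Hence
$$z\le\frac{1-z_{j-1}}g\le\frac{1-z+\eta}g,$$
that is, $z\le(1+\eta)/(g+1)$. Thus $\Phi\le1/g'$.

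Now let $S$ be a Borel cut of finite capacity. Its sets are closed upwards. Let $j$ be the largest element of $\{1,\dots,k\}\setminus S_w$, or $j:=0$ if there is none. The arc $(s,w)$ contributes at least $z_j$. For each $i>j$ there are two cases. If $i\notin S_{s_i}$, the arc $(w,s_i)$ contributes $1$. Otherwise $S_{s_i}\supseteq[k,\infty)$, so the arcs of $N_i$ contribute the capacity of a Borel cut of $N_i$. In both cases we gain at least $z_i-z_{i-1}$. Hence $\operatorname{cap}(S)\ge1$. □

Lemma 9 allows atoms. So in this network every fractional cut has capacity at least $1/(1+\ln\rho)>\Phi$, and Theorem 2 fails without atomlessness.

**Lemma 14** *Let $\rho>1$, let $k$ and $H$ be positive integers, and let $H/k<\epsilon<1/\rho$. Consider the chain with $T=k+H$ whose middle arcs are load-dependent, with $\tau(\ell)=1$ for $\ell\le1$ and $\tau(\ell)=1+\epsilon$ for $\ell>1$. Its congestion ratio is at most $\rho$, and under either (L1) or (L2),*
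$$\Psi\ge(1-\rho\epsilon)\rho H\qquad\text{and}\qquad\Phi\le\frac{H+1}{1-H/(k\epsilon)} .$$

*Proof* The bound on the congestion ratio is immediate. We claim that a middle arc admits inflow at rate $\rho$ during any interval in $[0,T]$, with transit times at most $1+\epsilon$. After a shift, let the interval be $[0,D]$. If $D\le1/\rho$, the load never exceeds $1$, and all transit times are $1$.

Let $D>1/\rho$. If transit times are at least $1$, the load is $\rho\theta\le1$ on $[0,1/\rho]$ and at least $\rho\min\{\theta,1\}>1$ on $(1/\rho,D]$. Under (L1) we may therefore assign transit time $1$ to entry times up to $1/\rho$, and $1+\epsilon$ to later ones. Under (L2), let the speed be $1/(1+\epsilon)$ from time $1/\rho$ until the flow that entered at time $D-1/\rho$ leaves, and $1$ at all other times. This moment lies after $D$, and it is exactly when the load falls to $1$. So (L2) holds, and the claim is proved.

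For a window of length $\Delta>1$, use $D=\Delta-1$ if $\Delta-1\le1/\rho$, and $D=\Delta-1-\epsilon$ otherwise. In both cases the mass is at least $C(\Delta):=(1-\rho\epsilon)\rho(\Delta-1)^+$. Lemma 11 gives the bound on $\Psi$.

Now let $x$ be a flow of value $Q$, with measure $x_i$ on the $i$-th middle arc. By (1), every arc carries mass $Q$, and at each inner node the distribution function of departures is at most that of arrivals. Since transit times are at least $1$, induction from both ends shows that $x_i$ is concentrated on
$$i-1\le a,\qquad a+1\le b\le i+H.$$
It also follows that $\int b\,dx_i\le\int a\,dx_{i+1}$. Hence $\sum_i\int(b-a)\,dx_i\le TQ$, and some $i$ satisfies $\int(b-a-1)\,dx_i\le HQ/k$. For $\psi(a,b):=1-(b-a-1)/\epsilon$, this means
$$\int\psi\,dx_i\ge Q\Big(1-\frac H{k\epsilon}\Big).$$
It remains to show $\int\psi\,dx_i\le H+1$. Let $\ell$ be the load of $x_i$.

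Under (L2), $\psi(a,b)$ is the amount of time in $[a,b)$ during which $\ell\le1$. By Fubini's Theorem, $\int\psi\,dx_i=\int_{\{\ell\le1\}}\ell\,d\theta$. This is at most $H+1$, since $\ell$ vanishes outside $[i-1,i+H]$.

Under (L1), $\psi(a,b)$ is $1$ if $\ell(a)\le1$ and $0$ otherwise. Let $j$ be an integer, and let $a\in[j,j+1)$ satisfy $\ell(a)\le1$. All flow that entered during $[j,a]$ is still on the arc at time $a$, so $x_i^{\rm in}([j,a])\le1$. Taking the union over such $a$ gives $x_i^{\rm in}(\{\ell\le1\}\cap[j,j+1))\le1$. The entry times are covered by $H+1$ such intervals. □

**Theorem 4** *Every monotone network of congestion ratio at most $\rho$ satisfies $\Phi\le\Psi\le\rho\Phi$. For every $\rho>1$, the factor $\rho$ is best possible in each of the following classes of such networks:*

(i) *networks of linear and inflow-dependent arcs with discrete capacities;*

(ii) *paths of linear and load-dependent arcs, under either (L1) or (L2).*

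*Proof* Combine Lemmas 4, 12, and 13 with Lemma 14 for $\epsilon=1/H$, $k=H^3$, and $H\to\infty$. □

For $k>4$, the choice $H=1$, $\epsilon=2/k$, $\rho=k/4$ in Lemma 14 gives $\Psi/\Phi\ge k/32$. So the logarithmic bound of Theorem 3(ii) also fails for load-dependent arcs.

## 8 Conclusion and future work

Of the three extensions proposed in [11], the time-dependent one is true, and the other two are false for every congestion ratio $\rho>1$. Among monotone networks, the supremum of $\Psi/\Phi$ is $1+\ln\rho$ for atomless inflow-dependent arcs, and $\rho$ for discrete inflow-dependent arcs and for load-dependent arcs. In the atomless inflow-dependent case, fractional cuts restore equality in all buffered networks.

Our arguments use compactness and give no algorithm. We have proved that $\Phi$ is attained only for linear arcs with finite capacities, and it would be useful to know when it is attained under congestion. Two further questions are how large the gap can be for load-dependent arcs with bounded storage, and whether the bounds of Theorem 3 improve for special classes of transit time functions.

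## References

1. E. J. Anderson, P. Nash, and A. B. Philpott. A class of continuous network flow problems. *Mathematics of Operations Research*, 7:501–514, 1982.
2. D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete Time Case.* Academic Press, 1978.
3. T. Bläsius, A. Feilhauer, and J. Westenfelder. Dynamic flows with time-dependent capacities. arXiv:2302.07657, 2023.
4. C. F. Daganzo. A variational formulation of kinematic waves: basic theory and complex boundary conditions. *Transportation Research Part B*, 39:187–196, 2005.
5. A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1:59–74, 1951.
6. K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.
7. L. R. Ford and D. R. Fulkerson. *Flows in Networks.* Princeton University Press, 1962.
8. T. L. Friesz, D. Bernstein, T. E. Smith, R. L. Tobin, and B. W. Wie. A variational inequality formulation of the dynamic network user equilibrium problem. *Operations Research*, 41:179–191, 1993.
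9. A. Hall, K. Langkau, and M. Skutella. An FPTAS for quickest multicommodity flows with inflow-dependent transit times. *Algorithmica*, 47:299–321, 2007.
10. R. Koch and E. Nasrabadi. Strong duality for the maximum Borel flow problem. In *Network Optimization (INOC 2011)*. Springer, 2011.
11. R. Koch, E. Nasrabadi, and M. Skutella. Continuous and discrete flows over time: A general model based on measure theory. *Mathematical Methods of Operations Research*, 73:301–337, 2011.
12. E. Köhler, K. Langkau, and M. Skutella. Time-expanded graphs for flow-dependent transit times. In *Algorithms – ESA 2002*, pages 599–611. Springer, 2002.
13. E. Köhler and M. Skutella. Flows over time with load-dependent transit times. *SIAM Journal on Optimization*, 15:1185–1202, 2005.
14. L. Lovász. Flows on measurable spaces. *Geometric and Functional Analysis*, 31:402–437, 2021.
15. A. B. Philpott. Continuous-time flows in networks. *Mathematics of Operations Research*, 15:640–661, 1990.
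16. S. A. Tjandra. *Dynamic Network Optimization with Application to the Evacuation Problem.* PhD thesis, Universität Kaiserslautern, 2003.
17. J. Yu, J. Zhang, and M. Zhou. Submodular flows and extreme flows on measurable spaces. arXiv:2606.01684, 2026.

## A Preliminaries on measure theory and convexity

**Theorem 5 (Purification [5])** *Let $\nu_1,\dots,\nu_p$ be finite atomless Borel measures on $\mathbb R$, and let $\omega_1,\dots,\omega_k\ge0$ be Borel functions with sum $1$. Then there is a Borel partition $B_1,\dots,B_k$ of $\mathbb R$ with $\nu_i(B_j)=\int\omega_j\,d\nu_i$ for all $i,j$.*

**Theorem 6 (Minimax [6])** *Let $\Pi$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be a nonempty convex set. Let $f:\Pi\times\mathcal C\to\mathbb R$ be convex and lower semicontinuous in its first argument and concave in its second. Then $\min_\Pi\sup_{\mathcal C}f=\sup_{\mathcal C}\min_\Pi f$.*

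**Theorem 7 (Measurable selection)** *Let $u$ be a σ-finite Borel measure on $\mathbb R$, and let $f:\mathbb R\times[0,1]\to[0,1]$ be a Borel function with $f(\cdot,0)=0$. Then there is a Borel function $h\ge\sup_zf(\cdot,z)$ such that $\int h\,du$ is the supremum of $\int f(\theta,z(\theta))\,du$ over all $u$-integrable Borel functions $z:\mathbb R\to[0,1]$.*

By [2, Propositions 7.47 and 7.50], the function $\sup_zf(\cdot,z)$ is universally measurable, and for each $\epsilon>0$ a universally measurable selection attains it up to $\epsilon$. Theorem 7 follows by changing both functions on a $u$-null set so that they become Borel, and setting the selection to $0$ outside a set of finite measure.

## B Proof of technical lemmas

*Proof of Lemma 1* Inserting a point into $F$ does not decrease $K_v^F$, because infima over subintervals are no smaller and $(\cdot)^+$ is subadditive. So $K_v$ is the supremum of an upward directed family. Each $K_v^F$ is convex and lower semicontinuous, and on sets it is the cut function of a weighted directed path. This gives (i).

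For (ii), let $f_F(c):=K_v^F(\{p>c\})$ and $f:=\sup_Ff_F$. Then $K_v^F(p)=\int_0^1f_F\,dc$, and $f_F$ is a step function on $[0,1)$ with steps of the form $[c',c'')$. Every union of such intervals is the union of countably many of them. Apply this to $\{f>q\}=\bigcup_F\{f_F>q\}$ for each rational $q$. We obtain finite sets $F_1\subseteq F_2\subseteq\dots$ with $f_{F_n}\uparrow f$. Hence $f$ is measurable, and
$$\int_0^1 f\,dc=\lim_nK_v^{F_n}(p)\le K_v(p)\le\int_0^1 f\,dc .$$

For (iii), the decreases of $p$ along finitely many points of the interval sum to at most $K_v(p)/\eta$. The increases exceed the decreases by at most $1$. Part (iv) is immediate. □

*Proof of Lemma 2* Write $U:=U_v$ and suppose $K_v(B)<\infty$. By right continuity, $\{U>0\}$ is a union of intervals $[\theta,\theta')$ on which $U$ has a positive infimum, and countably many of them suffice. By Lemma 1(iii), $B$ meets each of these in finitely many intervals. The remaining points of $\Gamma$ are discontinuities of $U$, of which there are countably many. This proves the first assertion.

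Now let $\Gamma$ be a countable union of intervals, and let $\Sigma$ be the sum of the charges. Suppose that $a<b$, $a\in B$, $b\notin B$, and $\eta:=\inf_{[a,b)}U>0$. The maximal interval of $\Gamma$ containing $a$ either contains its right end $\beta\in[a,b)$ or omits its right end $\beta\in(a,b]$. In both cases its charge is at least $\eta$. Disjoint intervals $[a,b)$ lead to different maximal intervals. Hence $K_v(B)\le\Sigma$.

For the converse, assume $K_v(B)<\infty$ and consider a maximal interval with right end $\beta$ and positive charge. If it omits $\beta$, then $U(\beta-)>0$, so $\beta$ is finite and $\beta\notin B$ by maximality. We take $(a,b):=(\beta-\eta,\beta)$. If it contains $\beta$, then $U(\beta)>0$, and Lemma 1(iii) and maximality give $\beta+\eta\notin B$ for all small $\eta>0$. We take $(a,b):=(\beta,\beta+\eta)$.

In both cases $a\in B$ and $b\notin B$ for small $\eta$, and $\inf_{[a,b)}U$ tends to the charge as $\eta\to0$. For finitely many maximal intervals and small $\eta$, the intervals $[a,b)$ are disjoint. Hence $\Sigma\le K_v(B)$. □

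*Proof of Lemma 3* Write $y,Y,U$ for $y_v,Y_v,U_v$. By Lemma 1(ii) and Fubini's Theorem, it suffices to treat the indicator function $p$ of a Borel set $B$ with $K_v(B)<\infty$. For $\epsilon>0$, let $Z:=(Y-\epsilon)^+$, and let $\zeta$ be the signed measure with distribution function $Z$.

We first show $\zeta(B)\le K_v(B)$. The function $Y$ is right continuous, has left limits, and tends to $0$ at $\pm\infty$. So there are $\theta_0<\dots<\theta_k$ such that $Y<\epsilon$ outside $[\theta_0,\theta_k)$ and $Y$ oscillates by at most $\epsilon/2$ on each $I_j:=[\theta_{j-1},\theta_j)$.

If $Z$ does not vanish identically on $I_j$, then $U\ge Y\ge\epsilon/2$ there. In this case $B\cap I_j$ is a finite union of intervals, by Lemma 1(iii). After refining the partition, we may assume that for each $j$ either $Z\equiv0$ on $I_j$ or $p$ is constant on the interior of $I_j$. Choose interior points $\eta_j\in I_j$. Since $Z(\theta_0-)=Z(\theta_k)=0$, summation by parts gives
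$$\zeta(B)=\sum_{j=1}^k\Big(Z(\theta_{j-1})\big(p(\theta_{j-1})-p(\eta_j)\big)+Z(\theta_j-)\big(p(\eta_j)-p(\theta_j)\big)\Big).$$
Both $Z(\theta_{j-1})$ and $Z(\theta_j-)$ lie between $0$ and $\inf_{I_j}Y\le\inf_{I_j}U$. Hence $\zeta(B)\le K_v^F(B)$, where $F$ consists of all $\theta_j$ and $\eta_j$.

It remains to show that $\zeta\to y$ in total variation as $\epsilon\to0$. Both $Z$ and $Y-Z=\min\{Y,\epsilon\}$ are nondecreasing functions of $Y$. Their increments therefore never have opposite signs, which gives
$$\operatorname{Var}(Y)=\operatorname{Var}(Z)+\operatorname{Var}(Y-Z).$$
Since $Z\to Y$ pointwise, we have $\liminf_{\epsilon\to0}\operatorname{Var}(Z)\ge\operatorname{Var}(Y)$. Thus $\|y-\zeta\|=\operatorname{Var}(Y-Z)\to0$, and $y(B)\le K_v(B)$. □
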